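# What You See is What You Get, Without Noise: Derandomizing Distributional Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional generalization (DG) asks that every bounded property of a model have nearly the same average on training and test data. Differential privacy and total-variation (TV) stability imply DG, but no nonconstant deterministic algorithm satisfies either. We ask whether DG itself needs noise, and find that the answer depends on the size $N$ of the data domain. Any training-time requirement met by a $\delta$-TV stable algorithm on $n$ examples is also met by a deterministic function of the unordered dataset whose DG gap is $O(\delta+(\log\log N+\log^6 n)/n)$, simultaneously for all data distributions. The term $(\log\log N)/n$ is optimal up to a constant factor. In particular, on domains of size $2^{2^{O(n)}}$ there are requirements that a randomized algorithm meets with an exponentially small gap, while every deterministic function of the dataset that meets them has gap at least $0.99$ under some distribution.

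## 1 Introduction

Kulynych et al. (2022a) propose a two-step recipe for designing learning algorithms. First, obtain the desired behavior on the training data, such as low worst-group loss. Second, make the algorithm satisfy *distributional generalization* (DG), so that this behavior carries over to test time. They call the resulting property "What You See Is What You Get" (WYSIWYG), and obtain it through the chain

$$\text{differential privacy (DP)}\ \Rightarrow\ \text{TV stability}\ \Rightarrow\ \text{DG}.$$

**Is the Noise Necessary?** The first two notions require randomness: a deterministic algorithm that is $\delta$-TV stable with $\delta<1$ is constant. The third does not, since DG also averages over the dataset. Kulynych et al. observe that weight decay and early stopping improve an empirical proxy for DG, although these regularizers inject no noise. This raises a question: *can every training-time behavior achievable with stability also be achieved deterministically, with the same DG guarantee?*

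We want a single deterministic rule that works for all data distributions, as a stable algorithm does. We also want it to ignore the order of the examples, so that a shuffle cannot serve as a hidden source of randomness.

**Why the Obvious Approaches Fail.** One could fix the random seed. Consider binary data, and the algorithm that reports whether the sample mean exceeds a uniformly random threshold in $[1/4,3/4]$. It is $(2/n)$-TV stable. Once the threshold is fixed, the distribution whose mean equals that threshold produces a gap of order $1/\sqrt n$.

One could instead compute the seed from the dataset. The noise then carries information about the data. If different datasets receive different outputs, the gap under the uniform distribution is at least $1-n/N$. We therefore need enough seeds that no distribution defeats many of them, but few enough that the choice of seed reveals almost nothing.

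**Our Contributions.**

1. We derandomize every $\delta$-TV stable algorithm. The resulting rule meets the same training-time requirement on every dataset and has DG gap $O(\delta+(\log\log N+\log^6 n)/n)$ under every distribution (Theorem 2.4).
2. We prove that the dependence on $\log\log N$ is optimal (Theorem 2.5). Thus, no general derandomization is possible on infinite domains.
3. Together, these results determine the worst-case cost of determinism up to constant factors when $\log\log N\gtrsim\log^6 n$ and $\delta\ge e^{-n}$ (Corollary 2.6).

Our results are information-theoretic. We do not claim that the rules can be computed efficiently.

## 2 Theory of Noiseless WYSIWYG Generalization

We first formalize what it means to preserve training-time behavior. We then state the upper and lower bounds.

**Notation.** A dataset $S=\{z_1,\dots,z_n\}$ is a multiset of $n\ge2$ examples from a finite domain $\mathbb D$. Its empirical distribution is $\widehat S$. The number of replacements needed to turn $S$ into $S'$ is $\operatorname{dist}(S,S')=\frac n2\|\widehat S-\widehat {S'}\|_1$, and datasets at distance one are *neighbours*. Logarithms are natural, and $C$ denotes an absolute constant that may change between statements.

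### 2.1 Distributional Generalization and Specifications

**Definition 2.1** (Kulynych et al., 2022a, after Nakkiran and Bansal, 2020). The *DG gap* of an algorithm $\mathcal A$ under a distribution $\mathcal D$ is

$$\mathrm{DG}_{\mathcal D}(\mathcal A)=d_{\mathsf{TV}}\big((z,\mathcal A(S)),\ (z',\mathcal A(S))\big),$$

where $S\sim\mathcal D^n$, $z$ is a uniformly chosen example of $S$, and $z'\sim\mathcal D$ is fresh.

This is the largest difference between the train and test expectations of a test $\phi(z;\theta)\in[0,1]$. It is also the best advantage of a membership-inference attacker who knows $\mathcal A$ and $\mathcal D$ (Kulynych et al., 2022b).

**Definition 2.2.** An algorithm $\mathcal T$ is *$\delta$-TV stable* if $d_{\mathsf{TV}}(\mathcal T(S),\mathcal T(S'))\le\delta$ for all neighbours $S,S'$.

Such an algorithm has DG gap at most $\delta$ under every distribution. If it depends on the order of its input, shuffling the input removes this dependence and preserves stability.

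**Definition 2.3.** A *specification* $G$ assigns to each dataset $S$ a set $G(S)\subseteq\Theta$ of acceptable models. An algorithm *meets* $G$ if, for every $S$, its output lies in $G(S)$ with probability one. A *rule* is a deterministic function from datasets to $\Theta$.

We may assume that $\Theta$ is finite. There are finitely many datasets, and models belonging to exactly the same sets $G(S)$ can be replaced by one representative. This does not harm stability.

### 2.2 Deterministic Distributional Generalization from Stability

Define the worst-case cost of determinism as

$$\Gamma(n,N,\delta)=\sup_G\ \min_{\text{rules }\mathcal A\text{ meeting }G}\ \sup_{\mathcal D}\ \mathrm{DG}_{\mathcal D}(\mathcal A).$$

Here $G$ ranges over specifications for $n$ examples, on domains of size at most $N$, that are met by some $\delta$-TV stable algorithm.

**Theorem 2.4.** For all $n\ge2$, $N\ge3$ and $\delta\in[0,1]$,

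$$\Gamma(n,N,\delta)\le 46\,\delta+C\,\frac{\log\log N+\log^6 n}{n}.$$

If each example is encoded in $b$ bits, the domain contributes only $O((\log b)/n)$. The bound does not depend on the size of the model. All proofs are in Appendix A.

**When Noise Is Necessary.** The dependence on the domain cannot be improved.

**Theorem 2.5.** Let $\delta\in(0,1]$, and let $s\le n$ be a positive integer.

- (a) If $\log\log N\ge Cs+\log\log(e/\delta)$, then $\Gamma(n,N,\delta)\ge s/(8n)$.
- (b) If $\log\log N\ge Cn+\log\log(e/\delta)$, then some specification $G$ on a domain of size at most $N$ is met by a $\delta$-TV stable algorithm, yet every rule $\mathcal A$ has a distribution $\mathcal D$ with
$$\mathrm{DG}_{\mathcal D}(\mathcal A)+\Pr_{S\sim\mathcal D^n}[\mathcal A(S)\notin G(S)]\ge0.99.$$

With $C$ replaced by $C\log n$, both lower bounds also hold for deterministic algorithms that use the order of the examples.

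Part (b) applies even to rules that are allowed to violate the specification on some datasets.

**Corollary 2.6.** If $e^{-n}\le\delta\le1$ and $\log\log N\ge C\log^6 n$, then, up to absolute constant factors,

$$\Gamma(n,N,\delta)\asymp\min\Big\{1,\ \delta+\frac{\log\log N}{n}\Big\}.$$

## 3 Example Applications

Suppose that a $\delta$-TV stable algorithm lands in $G(S)$ with probability at least $1-1/n$ for every $S$. Conditioning on this event moves each output distribution by at most $1/n$. The conditioned algorithm meets $G$ and is $(\delta+2/n)$-TV stable, so the bound of Theorem 2.4 still applies, with a larger $C$.

**Fairness and Robustness Objectives.** Let $\mathcal T$ be an $(\epsilon,\delta_0)$-DP algorithm, such as the DP-IS-SGD method of Kulynych et al. (2022a). They prove that any such algorithm is $\delta$-TV stable with $\delta=(e^\epsilon-1+2\delta_0)/(e^\epsilon+1)$.

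Take any training metric, such as worst-group loss, loss disparity, or adversarial loss. Let $G(S)$ contain the models whose metric on $S$ is at most its $(1-1/n)$-quantile under $\mathcal T(S)$. For $b$-bit examples, we obtain a rule that attains this quantile on every dataset and has DG gap

$$O\Big(\frac{e^\epsilon-1+2\delta_0}{e^\epsilon+1}+\frac{\log b+\log^6 n}{n}\Big).$$

**Releasing Many Averages.** On $\mathbb D=\{0,1\}^d$, require all $d$ column means of $S$ to within $\alpha\le1$. By Hoeffding's inequality, the means of $m=\lceil\log(2dn)/(2\alpha^2)\rceil$ random rows suffice with probability at least $1-1/n$. This procedure is $(m/n)$-TV stable. Hence some deterministic release is always $\alpha$-accurate and has membership-inference advantage

$$O\Big(\frac{\alpha^{-2}\log(dn)+\log^6 n}{n}\Big)$$

under every distribution. No part of the release rule needs to be secret.

## 4 Rules which Distributionally Generalize

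Our constructions have two steps. We express the stable algorithm as a random rule that rarely distinguishes neighbours. We then fix a short list of such rules and let the dataset select one. The first step is standard *correlated sampling*.

**Lemma 4.1** (Kleinberg and Tardos, 2002; Holenstein, 2007). If a $\delta$-TV stable algorithm meets $G$, then there is a random rule $F$ that almost surely meets $G$ and satisfies

$$\Pr[F(S)\ne F(S')]\le2\delta\operatorname{dist}(S,S')\qquad\text{for all }S,S'.$$

### 4.1 Hashing Diverse Datasets

When a dataset has many distinct values, it contains enough sampling randomness to select a rule by hashing. When it has few, we can afford to reveal which values occur, and this shrinks the domain. Write $S-U$ for $S$ with one copy of each element of $U$ removed.

> **Algorithm 1 (Hash or shrink).**
> *Fixed in advance:* a cutoff $K$, rules $F_1,\dots,F_R$, a function $h$ from datasets to $[R]$, and a rule $\mathcal A_U$ for each $U\subseteq\mathbb D$ with $|U|\le K$.
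> 1. Let $U$ be the set of distinct values in $S$.
> 2. If $|U|>K$, output $F_{h(S)}(S)$.
> 3. Otherwise, output $\mathcal A_U(S-U)$.

**Proposition 4.2.** For $N\ge3$ there is an integer $K\le C(\log n+\log\log N)$ such that, if $K\le n-2$,

$$\Gamma(n,N,\delta)\le20\delta+\frac{4K+14}{n}+\max_{1\le k\le K}\Gamma(n-k,k,\delta).$$

### 4.2 Dithering on Small Domains

On the domain $[k]$, every rule has gap $O(\sqrt{k/n})$. To approach $1/n$, we use the sum of the examples modulo a prime power as the seed. The right modulus is roughly the square root of the number of examples outside the most frequent value. A fixed boundary between two moduli would leak, just as the fixed threshold in Section 1 does. We therefore let the residue determine the boundary too.

> **Algorithm 2 (Multiscale dithering).**
> *Fixed in advance:* a prime $p\in(k,2k]$, a scale $B$, and a rule $F_\sigma$ for each pair of nonnegative integers $\sigma$.
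> 1. Compute $x(S)=\sum_i z_i$ and $v(S)=n(1-\max_z\widehat S(z))$.
> 2. Let $\tau_j(x)=Bp^{2j}+Bp^j\,(x\bmod p^j)$ for $j\ge0$.
> 3. Let $\sigma(x,u)=(j,\ x\bmod p^j)$, where $j$ is the least index with $u\le\tau_j(x)$.
> 4. Output $F_{\sigma(x(S),v(S))}(S)$.

**Proposition 4.3.** For every integer $L\ge\max\{k,\log n\}$,

$$\Gamma(n,k,\delta)\le6\delta+CL^6/n.$$

Theorem 2.4 follows by applying Algorithm 1 twice and then Algorithm 2.

## 5 Related Work

**DG without Noise.** Alabdulmohsin (2015) studied the DG gap under the name *uniform generalization*. His bounds for finite domains and finite output spaces have orders $\sqrt{N/n}$ and $\sqrt{(\log|\Theta|)/n}$. The conditional mutual information bounds of Steinke and Zakynthinou (2020) give $O(\sqrt{(m\log n)/n})$ for compression schemes of size $m$. These results cover deterministic algorithms with particular structure, and do not go below order $n^{-1/2}$. We know of no earlier general derandomization of DG, or lower bound on its cost.

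**Privacy with Little Randomness.** Noiseless and coupled-worlds privacy use randomness in the data under assumptions on its distribution (Bhaskar et al., 2011; Bassily et al., 2013). Canonne et al. (2025) and Hopkins and Moran (2025) study how many random bits privacy and stability require. We use no random bits and allow every i.i.d. source, but preserve the weaker property of DG.

**Derandomization.** Selecting a short list of seeds is the idea behind Newman's theorem (1991). Extracting the seed from the input appears in Goldreich and Wigderson (2002), and modular sums are known extractors for independent sources (Kamp et al., 2006). Our dithering step was motivated by one-bit approximation in the Bernstein basis (Güntürk and Li, 2023). Coregliano and Malliaris (2024) and Noarov and Roth (2026) remove training randomness while preserving accuracy or calibration guarantees. DG additionally requires controlling what the selected seed reveals.

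**Proof Techniques.** Bun et al. (2023) and Kalavasis et al. (2023) use correlated sampling to relate stability notions to replicability. Our pairing of examples follows Steinke and Zakynthinou (2020). Our domain reduction uses a leave-one-out argument of the kind familiar from stable compression (Bousquet et al., 2020). The lower bound uses the small discrepancy of random functions on cylinder intersections, a notion due to Babai et al. (1992).

## 6 Conclusions and Future Work

Noise can be removed from the WYSIWYG recipe, at a constant-factor and vanishing additive cost, whenever $\log\log N=o(n)$. In general it cannot be removed once $\log\log N$ is a large multiple of $n$. Our rules preserve the DG gap of Definition 2.1, but do not provide DP or the guarantees that stability gives to arbitrarily rare subgroups.

We do not know whether the $\log^6 n$ term is needed. Our hard specification is artificial, and requirements based on average training loss may admit derandomization on larger domains. Finding efficient versions of the rules is also open.

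## A Deferred Proofs

### A.1 Basic Facts

Expanding the TV distance gives

$$\mathrm{DG}_{\mathcal D}(\mathcal A)=\frac12\sum_\theta\Big\|\mathbb E\big[(\widehat S-\mathcal D)\,\mathbf 1\{\mathcal A(S)=\theta\}\big]\Big\|_1.\tag{1}$$

In particular, the gap is convex under data-independent mixtures of algorithms. For algorithms that ignore order, we may take $z=z_1$ in Definition 2.1.

**Lemma A.1.** Let $\mathcal A,\mathcal B$ be possibly randomized algorithms that ignore order.

- (a) $\mathrm{DG}_{\mathcal D}(\mathcal A)\le\frac12\mathbb E\|\widehat S-\mathcal D\|_1$.
- (b) Under any coupling, $|\mathrm{DG}_{\mathcal D}(\mathcal A)-\mathrm{DG}_{\mathcal D}(\mathcal B)|\le\mathbb E\big[\|\widehat S-\mathcal D\|_1\mathbf 1\{\mathcal A(S)\ne\mathcal B(S)\}\big]$.
- (c) $|\mathrm{DG}_{\mathcal D}(\mathcal A)-\mathrm{DG}_{\mathcal D}(\mathcal B)|\le2d_{\mathsf{TV}}\big((z_1,\mathcal A(S)),(z_1,\mathcal B(S))\big)$.
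- (d) For a rule $f$, $\mathrm{DG}_{\mathcal D}(f)\le\Pr[f(S)\ne f(S')]$, where $S'$ is $S$ with $z_1$ redrawn.
- (e) $|\mathrm{DG}_{\mathcal D}(\mathcal A)-\mathrm{DG}_{\mathcal D'}(\mathcal A)|\le(2n+1)\,d_{\mathsf{TV}}(\mathcal D,\mathcal D')$.

*Proof.* Parts (a) and (b) follow from (1) and the triangle inequality. For (c), the two test-time laws are no farther apart than the two training-time laws. For (d), the pair $(z_1,f(S'))$ has the test-time law. For (e), the training-time and test-time laws use $n$ and $n+1$ draws, respectively. ∎

We also use the following Chernoff bound. If $X_i\in[0,b]$ are independent and $\sum_i\mathbb EX_i\le\mu$, then

$$\Pr\Big[\sum_iX_i>2\mu+bt\Big]\le e^{-t}.\tag{2}$$

It follows from $\mathbb Ee^{X_i/b}\le\exp((e-1)\mathbb EX_i/b)$ and Markov's inequality.

*Proof of Lemma 4.1.* Let $\mathcal T$ be the stable algorithm. Draw pairs $(\theta_j,u_j)$ independently and uniformly from $\Theta\times[0,1]$. Let $F(S)$ be the first $\theta_j$ with $u_j<\Pr[\mathcal T(S)=\theta_j]$. This output lies in $G(S)$.

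Put $\Delta=d_{\mathsf{TV}}(\mathcal T(S),\mathcal T(S'))\le\delta\operatorname{dist}(S,S')$. The first pair accepted for either dataset is accepted for both with probability $(1-\Delta)/(1+\Delta)\ge1-2\Delta$. ∎

### A.2 Analysis of Hashing

*Proof of Proposition 4.2.* Set

$$\Lambda=\lceil2n\log N\rceil+1,\qquad R=n\Lambda,\qquad t=4\lceil\log_2(nR)\rceil,\qquad K=8t+1.$$

Let $g(S)$ be the indicator that $S$ has more than $K$ distinct values.

**Step 1: Choosing the list.** Draw $F_1,\dots,F_R$ independently from Lemma 4.1. There are at most $N^{n+1}<e^\Lambda$ pairs of neighbours. By (2) and a union bound, we can fix the list so that all neighbours satisfy

$$\frac1R\sum_r\mathbf 1\{F_r(S)\ne F_r(S')\}\le\delta':=4\delta+\frac1n.\tag{3}$$

**Step 2: Choosing the hash.** A *cube* is a family of $2^t$ distinct datasets obtained by fixing $n-t$ examples and choosing one example from each of $t$ given pairs. There are at most $N^{2n}<e^\Lambda$ cubes.

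For $S$ uniform on a cube and an independent uniform $r\in[R]$, define

$$\Delta(h)=d_{\mathsf{TV}}\Big(\big(g(S),h(S),F_{h(S)}(S)\big),\ \big(g(S),r,F_r(S)\big)\Big).$$

We claim that some $h$ satisfies $\Delta(h)\le2\delta'+2/n$ on every cube.

Fix a cube. Each $F_r$ partitions it into level sets, which we call cells. A cell is *small* if it has at most $2^{t/2}$ elements. By the edge-isoperimetric inequality (Harper, 1964), at least $|Q|(t-\log_2|Q|)$ edges leave any set $Q\subseteq\{0,1\}^t$. Thus at least $t|Q|/2$ edges leave a small cell $Q$. Adjacent vertices of the cube are neighbouring datasets, so (3) gives

$$\frac1R\sum_r\Pr[S\text{ lies in a small cell of }F_r]\le2\delta'.\tag{4}$$

Now choose the values of $h$ independently and uniformly. Writing $Q_e=\{S\in Q:g(S)=e\}$, we have

$$\Delta(h)=\frac{1}{2^{t+1}}\sum_r\ \sum_{\text{cells }Q\text{ of }F_r}\ \sum_{e\in\{0,1\}}\Big|\#\{S\in Q_e:h(S)=r\}-\frac{|Q_e|}{R}\Big|.$$

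Each count is binomial. The innermost sum therefore has expectation at most $\min\{2|Q|/R,\ \sqrt{2|Q|/R}\}$. Use the first bound together with (4) for small cells, and the second bound for the others. This yields

$$\mathbb E\Delta(h)\le2\delta'+\sqrt{R/2}\;2^{-t/4}\le2\delta'+1/n.$$

Changing one value of $h$ changes $\Delta(h)$ by at most $2^{-t}$. By McDiarmid's inequality, $\Delta(h)$ exceeds its mean by $1/n$ with probability at most $\exp(-2^{t+1}/n^2)\le e^{-\Lambda}$. A union bound over cubes proves the claim. Fix such an $h$.

**Step 3: Finding a cube in an i.i.d. sample.** Fix $\mathcal D$. When $g(S)=1$, let $\mathcal A^\perp(S)=F_{h(S)}(S)$ and $\mathcal B^\perp(S)=F_r(S)$, with $r$ uniform. When $g(S)=0$, let both output a new symbol $\perp$.

Draw $z_2',\dots,z_n'$ independently from $\mathcal D$. View the unordered pairs $\{z_i,z_i'\}$, $i\ge2$, as edges of a multigraph on $\mathbb D$. If it contains a forest with $t$ edges, select the index set $I$ of one such forest, using only the unordered pairs.

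Condition on $z_1$, on the unordered pairs, and on $z_i$ for $i\notin I$. The remaining choices are independent fair bits. They give distinct datasets, because the signed incidence vectors of the edges of a forest are linearly independent. Hence $S$ is conditionally uniform on a cube.

Next, condition instead on a sample with $g(S)=1$. At most one value has $\mathcal D$-mass above $1/2$, so we can choose $8t$ indices $i\ge2$ with distinct values of mass at most $1/2$. For each of them, independently, $z_i'\ne z_i$ with probability at least $1/2$. By Hoeffding's inequality, this happens at least $2t$ times except with probability $e^{-t}\le1/n$. A graph with at least $2t$ vertices incident to non-loop edges contains a forest with $t$ edges.

Both algorithms output $\perp$ when $g(S)=0$, so Step 2 now gives

$$d_{\mathsf{TV}}\big((z_1,\mathcal A^\perp(S)),(z_1,\mathcal B^\perp(S))\big)\le2\delta'+3/n.$$

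Redrawing $z_1$ can change $g$ from $1$ to $0$ only if $S$ has exactly $K+1$ distinct values and $z_1$ occurs once. This has probability at most $(K+1)/n$, and the reverse change is symmetric. By (3), convexity and Lemma A.1(d), $\mathrm{DG}_{\mathcal D}(\mathcal B^\perp)\le\delta'+2(K+1)/n$. Lemma A.1(c) then gives

$$\mathrm{DG}_{\mathcal D}(\mathcal A^\perp)\le5\delta'+\frac{2K+8}{n}=20\delta+\frac{2K+13}{n}.\tag{5}$$

**Step 4: Shrinking the domain.** Let $\gamma=\max_{k\le K}\Gamma(n-k,k,\delta)$. For $|U|=k\le K$, consider the specification $S^-\mapsto G(S^-+U)$ on datasets of $n-k$ examples from $U$. It is met by a $\delta$-TV stable algorithm. Choose a rule $\mathcal A_U$ that meets it with gap at most $\gamma$ under every distribution on $U$. Algorithm 1 now meets $G$.

For the analysis, give each example an independent uniform mark in $[0,1]$. Let $u_z$ be the largest mark on a copy of $z$, with $u_z=0$ if $z$ is absent. The vector $u$ determines $U$. Given $u$, the other $n-k$ marked examples are i.i.d., conditioned on lying below these largest marks. Thus $S-U\sim\mathcal D_u^{\,n-k}$, where $\mathcal D_u(z)\propto\mathcal D(z)u_z$. Moreover,

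$$d_{\mathsf{TV}}(\mathcal D_u,\mathcal D)\le\mu:=\sum_z\mathcal D(z)(1-u_z).$$

The quantity $\mu$ is the conditional probability that a fresh marked example has the largest mark for its value. If $g(S)=0$, at most $K+1$ of the resulting $n+1$ examples have this property. By exchangeability, $\mathbb E[\mu\,\mathbf 1\{g(S)=0\}]\le(K+1)/(n+1)$.

On the event $g(S)=0$, write

$$\widehat S-\mathcal D=\frac{n-k}{n}\big(\widehat{S-U}-\mathcal D_u\big)+\frac{n-k}{n}(\mathcal D_u-\mathcal D)+\frac kn(\widehat U-\mathcal D).$$

Substitute this into (1), condition on $u$, and use the triangle inequality. The three terms contribute at most $\gamma$, $(K+1)/n$ and $K/n$. The event $g(S)=1$ contributes at most the right side of (5). Adding these bounds proves the proposition. ∎

### A.3 Analysis of Dithering

*Proof of Proposition 4.3.* The case $k=1$ is trivial. Otherwise, take a prime $k<p\le2k$, set $B=200L^7$, and draw the rules $F_\sigma$ independently from Lemma 4.1. Let $\mathcal A$ be Algorithm 2, which meets $G$.

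Fix $\mathcal D$ and put $v=n(1-\max_z\mathcal D(z))$. Then $v/n\le1-\sum_z\mathcal D(z)^2\le2v/n$. By Cauchy–Schwarz, the count vector $c$ of $m$ independent draws satisfies

$$\mathbb E\|c-m\mathcal D\|_1^2\le2kmv/n.\tag{6}$$

If $v\le4B$, Lemma A.1(a) already gives a gap of $O(L^4/n)$. Otherwise, choose $j\ge1$ with $4Bp^{2j-2}<v\le4Bp^{2j}$, and put $R=p^{j+1}$. Then

$$R^2<\frac{p^4v}{4B}\le n,\qquad p^{-j}\le2\sqrt{B/v}.\tag{7}$$

**Step 1: Equidistribution and concentration.** Differences of distinct elements of $[k]$ are units modulo $R$. Since $1-\cos(2\pi/R)\ge8/R^2$, every $\xi\not\equiv0\pmod R$ satisfies

$$\big|\mathbb E_{z\sim\mathcal D}\,e^{2\pi i\xi z/R}\big|^2=1-\sum_{a,a'}\mathcal D(a)\mathcal D(a')\Big(1-\cos\frac{2\pi\xi(a-a')}{R}\Big)\le1-\frac{8v}{nR^2}.$$

Set $m=\lceil nR^2L/v\rceil+1$. By (7), $m\le3nR^2L/v\le n$. By Fourier inversion, a sum of at least $m-1$ draws takes each residue modulo $R$ with probability within $e^{-4L}\le n^{-4}$ of $1/R$. Its residue is therefore within $n^{-3}$ of uniform in TV distance, and each residue has probability at most $2/R$.

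Let $W=6\sqrt{vL}$, which is at most $v/2$. Let $\mathcal E$ be the event $n\|\widehat S-\mathcal D\|_1\le W$. The left side is twice the largest deviation of the count of a set that excludes a fixed mode of $\mathcal D$. Each such count is binomial with mean at most $v$. Bernstein's inequality and a union bound give $\Pr[\mathcal E^c]\le2^ke^{-3L}\le n^{-2}$. On $\mathcal E$, we have $|v(S)-v|\le W$.

**Step 2: Freezing the scale.** We have $Bp^{2i}\le\tau_i(x)<2Bp^{2i}$ and $p^2\ge9$. Hence, for $u\in[v/2,2v]$, the first coordinate of $\sigma(x,u)$ is $j$ if $u\le\tau_j(x)$, and $j+1$ otherwise.

Write $\sigma(x)=\sigma(x,v)$ and $\mathcal A'(S)=F_{\sigma(x(S))}(S)$. On $\mathcal E$, the rules $\mathcal A$ and $\mathcal A'$ can differ only if $|\tau_j(x(S))-v|\le W$. The values of $\tau_j$ are spaced $Bp^j$ apart, so this has probability at most

$$\Big(\frac{2W}{Bp^j}+1\Big)\,2p^{-j}\le\frac{16W}{v}+4\sqrt{\frac Bv}.$$

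Lemma A.1(b) gives

$$|\mathrm{DG}_{\mathcal D}(\mathcal A)-\mathrm{DG}_{\mathcal D}(\mathcal A')|\le\frac Wn\Big(\frac{16W}{v}+4\sqrt{\frac Bv}\Big)+\frac2{n^2}=O(L^4/n).\tag{8}$$

**Step 3: Decoupling the seed from the data.** The seed $\sigma(x)$ depends only on $x\bmod R$. Let $q$ be its distribution under a uniform residue. Then $q(\sigma)\le p^{-j}$ for every $\sigma$.

Obtain $\widetilde S$ from $S$ by redrawing a uniformly random set of $m$ positions from $\mathcal D$. Define the randomized algorithm $\mathcal A''(S)=F_{\sigma(x(S))}(\widetilde S)$.

Condition on these positions, the retained examples, the new examples, and $z_1$. The sum $x(S)$ still contains at least $m-1$ independent draws. By Step 1, $(z_1,\mathcal A''(S))$ is within $n^{-3}$ of $(z_1,F_\sigma(\widetilde S))$, where $\sigma\sim q$ is independent.

For fixed $\sigma$, the latter pair has the training-time law of $F_\sigma$ if position $1$ is retained, and its test-time law otherwise. Convexity and Lemma A.1(c) give

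$$\mathrm{DG}_{\mathcal D}(\mathcal A'')\le\sum_\sigma q(\sigma)\,\mathrm{DG}_{\mathcal D}(F_\sigma)+2n^{-3}.$$

Comparing $\mathcal A'$ with $\mathcal A''$ through Lemma A.1(b), we obtain

$$\mathrm{DG}_{\mathcal D}(\mathcal A')\le\sum_\sigma X_\sigma+4n^{-2},\tag{9}$$

where

$$X_\sigma=q(\sigma)\,\mathrm{DG}_{\mathcal D}(F_\sigma)+\mathbb E_{S,\widetilde S}\Big[\|\widehat S-\mathcal D\|_1\,\mathbf 1\{\mathcal E,\ \sigma(x(S))=\sigma,\ F_\sigma(S)\ne F_\sigma(\widetilde S)\}\Big].$$

**Step 4: Fixing the rules for all distributions.** Each $X_\sigma$ depends only on $F_\sigma$, so these variables are independent. By Lemma A.1(a), (6), (7) and Step 1,

$$0\le X_\sigma\le3q(\sigma)W/n\le b:=36\sqrt{BL}/n.$$

By (6), $\mathbb E\operatorname{dist}(S,\widetilde S)^2\le2kmv/n\le6kLR^2$. Cauchy–Schwarz and (7) give

$$\mathbb E\big[\|\widehat S-\mathcal D\|_1\operatorname{dist}(S,\widetilde S)\big]\le\frac{\sqrt{2kv}}{n}\,R\sqrt{6kL}\le\sqrt3\,kp^2\sqrt{L/B}\le\frac12.$$

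Lemmas 4.1 and A.1(d) now imply $\sum_\sigma\mathbb EX_\sigma\le2\delta+2\delta\cdot\frac12=3\delta$. By (2), (8) and (9), except with probability $e^{-4L^2}$ over the rules,

$$\mathrm{DG}_{\mathcal D}(\mathcal A)\le6\delta+4L^2b+O(L^4/n)=6\delta+O(L^6/n).$$

At most $(kn^2+1)^k\le e^{3L^2}$ distributions have all their masses in $(kn^2)^{-1}\mathbb Z$. Some choice of rules therefore works for all of them. Every distribution is within $n^{-2}$ of one of these in TV distance, so Lemma A.1(e) finishes the proof. ∎

*Proof of Theorem 2.4.* Since $\Gamma\le1$, we may assume that $n$ is large and that the cutoff in Proposition 4.2 is at most $n/4$. One application costs $20\delta+O((\log n+\log\log N)/n)$ and leaves a domain of size at most $n$. A second costs $20\delta+O((\log n)/n)$ and leaves a domain of size $O(\log n)$, with at least $n/2$ examples. Proposition 4.3 bounds the remaining term by $6\delta+O((\log^6 n)/n)$. ∎

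### A.4 Tightness of the Dependence on the Domain

We construct a specification that forbids a small pseudorandom set of outputs on each dataset. For any rule, we then find $m$ examples on which an acceptable output reveals exactly which of them are present.

Fix $m\ge s$. A *template* is a dataset of size $n$ over $\{\star\}\cup[m]$ with between $1$ and $s$ entries other than $\star$. Let $I(a)\subseteq[m]$ be the set of labels in a template $a$. The number $P$ of templates satisfies $m\le P\le2^{m+s}$.

The domain will be $\{\star\}\cup([m]\times Y)$ for a finite set $Y$. For $y\in Y^m$, let $a(y)$ be the dataset obtained by replacing each label $i$ in $a$ with $(i,y_i)$.

**Lemma A.2.** There is such a domain, with $\log\log|\mathbb D|\le5\log P+\log\log(e/\delta)+C$, and a specification $G$ met by a $\delta$-TV stable algorithm, with the following property. For every rule $\mathcal A$ there is $y\in Y^m$ such that

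$$\mathcal A(a(y))=\mathcal A(a'(y))\in G(a(y))\cap G(a'(y))\quad\Longrightarrow\quad I(a)=I(a').$$

*Proof.* Put $\lambda=2P^2$, $R=\lceil2P\lambda/\delta\rceil$ and $\Theta=[R]$. A *table* assigns a list in $\Theta^\lambda$ to each template. There are $M=R^{P\lambda}$ tables. Set

$$\zeta=\frac1{4P^2R},\qquad\eta=\frac{\zeta}{PM^{P+1}},\qquad|Y|=\Big\lceil\frac{s+\log(2M)}{\eta^2}\Big\rceil.$$

Then $\log|\mathbb D|=O(P^4\log R)=O(P^5\log(e/\delta))$, as required. Let $\mathcal I$ be the family of nonempty subsets of $[m]$ of size at most $s$, so that $|\mathcal I|\le P$. All expectations below are over uniform $y$.

**Step 1: The specification.** For each $I\in\mathcal I$ there is a function $b_I$ from $Y^I$ to tables such that

$$\Big|\mathbb E\Big[\big(\mathbf 1\{b_I(y_I)=\beta\}-1/M\big)\prod_{i\in I}f_i(y_{I\setminus\{i\}})\Big]\Big|\le\eta\tag{10}$$

for all tables $\beta$ and all $[0,1]$-valued functions $f_i$. Indeed, by multilinearity it suffices to consider $\{0,1\}$-valued functions, which leaves at most $M\,2^{s|Y|^{|I|-1}}$ conditions. For a uniformly random $b_I$, each fails with probability at most $2\exp(-2\eta^2|Y|^{|I|})$ by Hoeffding's inequality. Our choice of $|Y|$ makes the total less than one.

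Let $G(a(y))$ consist of the outputs that do not appear in the table $b_{I(a)}(y_{I(a)})$. This is well defined, since the dataset determines $I(a)$ and $y_{I(a)}$. Let $G(S)=\Theta$ for all other datasets.

At most $P\lambda\le\delta R/2$ outputs are ever forbidden. The uniform distribution on $G(S)$ is thus within $\delta/2$ of the uniform distribution on $\Theta$, and sampling from it is $\delta$-TV stable.

**Step 2: Forbidding the rule's likely outputs.** Fix $\mathcal A$, and a linear order $\prec$ on $\mathcal I$ in which smaller sets come first. If $J\prec I$, then $I\not\subseteq J$. Along this order, we define tables $\beta_I(y_I)$ and weights

$$w_I=M\,\mathbf 1\{b_I(y_I)=\beta_I(y_I)\},\qquad W_I=\prod_{\emptyset\ne J\subseteq I}w_J.$$

For a template $a$ with $J=I(a)\prec I$, the $a$-th list of $\beta_I(y_I)$ contains every $\theta$ for which

$$\mathbb E\big[W_J\,\mathbf 1\{\mathcal A(a(y))=\theta\}\mid y_{I\cap J}\big]>\lambda^{-1}\,\mathbb E[W_J\mid y_{I\cap J}].\tag{11}$$

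Fewer than $\lambda$ outputs satisfy (11). We list them in increasing order and pad with a fixed output. All remaining lists are constant. The weight $W_J$ involves only sets preceding $I$, so the definition is not circular. Each list ignores at least one coordinate of $y_I$.

**Step 3: Removing a weight.** Let $f$ be a product of at most $P-1$ weights and any number of indicators, where every factor ignores at least one coordinate in $I$. We claim that

$$|\mathbb E[w_If]-\mathbb Ef|\le M^{P+1}\eta=\zeta/P.\tag{12}$$

To see this, expand

$$w_I-1=M\sum_\beta\big(\mathbf 1\{b_I=\beta\}-1/M\big)\,\mathbf 1\{\beta_I=\beta\}.$$

The indicator $\mathbf 1\{\beta_I=\beta\}$ is a product over lists, and each of its factors ignores a coordinate in $I$. Fix the coordinates outside $I$, divide each weight in $f$ by $M$, and group the factors by an ignored coordinate. Applying (10) to each of the $M$ summands proves (12).

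Any product of distinct weights now has expectation within $\zeta$ of $1$: remove its factors in decreasing order using (12). In particular, $w=\prod_{I\in\mathcal I}w_I$ satisfies $\mathbb Ew\ge1-\zeta\ge3/4$.

**Step 4: Excluding collisions.** Take templates $a,a'$ with $J=I(a)\prec I=I(a')$. Let $H$ be the event that $\mathcal A(a(y))=\mathcal A(a'(y))\in G(a'(y))$. Its indicator is

$$\mathbf 1_H=\sum_\theta\mathbf 1\{\mathcal A(a(y))=\theta\}\cdot\mathbf 1\{\mathcal A(a'(y))=\theta\in G(a'(y))\}.$$

Each summand is a function of $y_J$ times a function of $y_I$.

In each of the $R$ resulting terms of $\mathbb E[w\mathbf 1_H]$, remove in decreasing order all weights $w_{I'}$ with $I'$ contained in neither $I$ nor $J$. At each removal, every other factor is indexed by a set that precedes $I'$ or lies within $I$ or $J$. No such set contains $I'$, so (12) applies. We obtain

$$\mathbb E[w\mathbf 1_H]\le\mathbb E[W_JV\mathbf 1_H]+R\zeta,\qquad V=\prod_{I'\subseteq I,\ I'\not\subseteq J}w_{I'}.$$

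The product $V$ depends only on $y_I$ and includes $w_I$. Fix $y_I$ with $V\ne0$, so that $b_I(y_I)=\beta_I(y_I)$. The event $H$ can then occur only if $\theta=\mathcal A(a'(y))$ is absent from this table, in which case (11) fails for $\theta$. For functions of $y_J$, conditioning on $y_I$ is the same as conditioning on $y_{I\cap J}$. Therefore

$$\mathbb E[W_JV\mathbf 1_H]\le\lambda^{-1}\mathbb E[W_JV]\le(1+\zeta)/\lambda.$$

There are at most $P^2/2$ such pairs of templates. Their events have total $w$-weight at most

$$\frac{1+\zeta}{4}+\frac{P^2R\zeta}{2}\le\frac5{16}+\frac18<\mathbb Ew.$$

Some $y$ therefore avoids all of them. ∎

*Proof of Theorem 2.5.* Given a rule $\mathcal A$, take $y$ from Lemma A.2. For each $\theta$, all templates with $\mathcal A(a(y))=\theta\in G(a(y))$ have the same label set. Call it $I_\theta$, and put $I_\theta=\emptyset$ if there is no such template.

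Let $\mathcal D$ put mass $\mu/m$ on each $(i,y_i)$ and mass $1-\mu$ on $\star$. Use the test

$$\phi(z;\theta)=\mathbf 1\{z=(i,y_i)\text{ for some }i\in I_\theta\}.$$

Its test-time expectation is at most $\mu s/m$. On a training example $z$, it equals $1$ whenever $z\ne\star$, the dataset has at most $s$ entries other than $\star$, and $\mathcal A(S)\in G(S)$.

For (a), take $m=4s$ and $\mu=s/(4n)$, and suppose that $\mathcal A$ meets $G$. By Markov's inequality, the other $n-1$ examples include $s$ or more entries different from $\star$ with probability at most $1/4$. The gap is therefore at least $3\mu/4-\mu/4=s/(8n)$.

For (b), take $s=n$, $m=100n$ and $\mu=1$. The gap is at least $\Pr[\mathcal A(S)\in G(S)]-0.01$.

In both cases $\log P=O(s)$, which gives the stated domain sizes. For algorithms that use order, take templates to be ordered sequences. Then $P\le(nm)^s$, so $\log P=O(s\log n)$, and the rest of the argument is unchanged. ∎

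*Proof of Corollary 2.6.* The upper bound follows from Theorem 2.4 and $\Gamma\le1$.

For the lower bound, the assumptions give $\log\log(e/\delta)\le\log(n+1)\le\frac12\log\log N$. Theorem 2.5(a), with the largest admissible $s$, gives $\Gamma\gtrsim\min\{1,(\log\log N)/n\}$. This also dominates $\delta$ when $\delta<1/n$.

For $\delta\ge1/n$, require the output to be a sub-multiset of $S$ of size $j=\lfloor\delta n\rfloor$. Random subsampling meets this specification and is $\delta$-TV stable. Under the uniform distribution on $N\ge2n$ points, the test $\mathbf 1\{z\in\theta\}$ shows that every algorithm meeting it has gap at least $j/n-j/N\ge\delta/4$. ∎
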